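# A Short Proof of the Regret Bound for Online Optimization Under Nonconsecutive Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the regret bound of Donmez, Raginsky, and Singer for the Robust Weighted Average Algorithm. The losses are uniformly Lipschitz on a compact set, the comparators form a Kullback–Leibler ball, and an adversary overwrites the player's intermediate distribution on at most $k$ nonconsecutive rounds. One induction shows that every unperturbed intermediate distribution dominates an explicit multiple of the ordinary exponential weights. Comparing total masses then bounds the regret, for every positive learning rate and all averaging weights in $(0,1)$. The bound consists of the usual exponential-weights guarantee, a fixed cost per perturbation, and a cost of averaging. We show that the last term cannot simply be deleted when $k=0$.**

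***Index Terms*—Adversarial perturbations, exponential weights, mixing past posteriors, online optimization, regret.**

## I. INTRODUCTION

We study a repeated game in which a player draws a decision from a distribution, observes a loss function, and updates the distribution. The classical update multiplies the distribution by an exponential of the loss. This rule is fragile. If its state is once replaced by a point mass, no later update can move it.

Donmez, Raginsky, and Singer [1] proposed playing an average of the two latest states. Their main theorem [1, Theorem 2] bounds the expected regret of this Robust Weighted Average (RWA) Algorithm when the state is overwritten on $k$ nonconsecutive rounds. Their proof treats three kinds of rounds and sums the resulting log-density ratios over three kinds of time blocks. It then estimates the leftover ratios, which involve the densities erased by the adversary.

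We replace these steps with one inequality between measures. Once its normalizing constants are fixed, the algorithm is a linear recursion with nonnegative coefficients. Whatever the adversary writes can therefore be bounded below by zero. The proof needs no time blocks and no erased densities, and it covers singular perturbations directly.

### A. Related Work

The model and the algorithm are due to [1], and we know of no later proof of the theorem. The unperturbed algorithm on continuous decision sets was studied by Narayanan and Rakhlin [2]. Bounding a total weight from both sides, with the help of Hoeffding's lemma, is the standard analysis of exponential weights [3, Ch. 2].

The closest technique comes from the work of Herbster and Warmuth [4] and Bousquet and Warmuth [5] on tracking experts. Without perturbations, RWA is an instance of the mixing-past-posteriors scheme of [5], and we borrow from that work the use of the fact that a mixture dominates its weighted components. Koolen and van Erven [6] express the resulting guarantee as a multiplicative lower bound. Those papers concern changing comparators rather than overwritten states. Our contribution is the invariant in Lemma 1, which treats perturbed and unperturbed rounds together.

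Two qualifications apply to the comparison with [1]. First, the displayed formulas were missing from the copy available to us. We take the model from its prose and have not checked the printed constants in [1, (14)–(15)]. We therefore allow all averaging weights and compare the two proofs term by term in Remark 1. Second, [1] describes its bound as reducing to the unperturbed guarantee when $k=0$. With the sharp Hoeffding constant $1/8$, such a reduction is impossible in general. Proposition 1 shows this and recovers the guarantee with a larger constant.

### B. Organization of the Paper

Section II fixes the notation and recalls two elementary inequalities. Section III defines the adversary and the algorithm. Section IV contains the whole proof of the regret bound, followed by its consequences, and Section V concludes. The Appendix concerns only the case $k=0$ and is not used in the main proof.

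## II. PROBLEM SETUP AND PRELIMINARIES

Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $D_{\mathcal X}>0$, and let $T\ge2$. Nature fixes in advance $C$-Lipschitz losses $\ell_1,\dots,\ell_T:\mathcal X\to\mathbb R$, where $C>0$. We put $B=CD_{\mathcal X}$ and use only that
$$\max\ell_t-\min\ell_t\le B. \tag{1}$$

For a measure $\mu$, write $\mu(g)=\int g\,d\mu$, and let $g\mu$ be the measure with density $g$ with respect to $\mu$. Inequalities between measures are meant on every Borel set.

On round $t$ the player draws $X_t$ from a distribution $p_t$ and then observes $\ell_t$. Given an initial distribution $\pi$ and a radius $r>0$, the comparison class is
$$\mathcal P(r)=\{P: D(P\|\pi)\le r\},$$
where $D$ is the Kullback–Leibler divergence. The expected regret against $P$ is
$$R_T(P)=\sum_{t=1}^T\bigl[p_t(\ell_t)-P(\ell_t)\bigr].$$
The Weighted Average (WA) Algorithm with learning rate $\eta>0$ plays the distribution $w_t\propto\exp(-\eta\sum_{s<t}\ell_s)\,\pi$.

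We need two standard facts. The first is Hoeffding's lemma [3, Lemma A.1]: a random variable $Y$ with values in an interval of length $B$ satisfies
$$\ln\mathbb E\,e^{-\eta Y}\le-\eta\,\mathbb EY+\eta^2B^2/8. \tag{2}$$
The second is the easy half of the Donsker–Varadhan formula: if $g>0$, $\ln g$ is bounded, and $P\in\mathcal P(r)$, then
$$\ln\pi(g)\ge P(\ln g)-r. \tag{3}$$
Indeed, with $f=dP/d\pi$ we have $\pi(g)\ge P(g/f)$, and Jensen's inequality gives $\ln P(g/f)\ge P(\ln g)-D(P\|\pi)$.

## III. ONLINE OPTIMIZATION WITH A PERTURBED STATE

### A. The Perturbation Model

An adversary chooses a set $S\subseteq\{2,\dots,T\}$ of at most $k$ times, no two of them consecutive. For each $t\in S$ it also chooses an arbitrary distribution $G_t$ on $\mathcal X$. The player is not told $S$. We set $\chi_t=0$ for $t\in S$ and $\chi_t=1$ otherwise. In particular, $\chi_1=\chi_{T+1}=1$; a perturbation at time $T+1$ would affect no decision.

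We write $R^*_{T,k}$ for the supremum of $R_T(P)$ over all such adversaries, all loss sequences, and all $P\in\mathcal P(r)$.

### B. The Robust Weighted Average Algorithm

Fix $\eta>0$ and averaging weights $\alpha_2,\dots,\alpha_T\in(0,1)$. The algorithm keeps an intermediate distribution $q_t$ and plays $p_t$. It starts from $p_1=q_1=\pi$. After round $t$ it forms
$$h_t=e^{-\eta\ell_t}/Z_t,\qquad Z_t=p_t(e^{-\eta\ell_t}).$$
The update, followed by a possible perturbation, gives
$$q_{t+1}=\begin{cases}h_tp_t,&t+1\notin S,\\ G_{t+1},&t+1\in S.\end{cases} \tag{4}$$
The averaging step, which is never perturbed, is
$$p_t=(1-\alpha_t)q_t+\alpha_tq_{t-1},\qquad 2\le t\le T. \tag{5}$$
In [1] the averaging parameter follows a particular monotone schedule. We require no monotonicity, and the weights may depend on $\eta$, $T$, and $k$.

## IV. ANALYSIS OF THE WORST-CASE EXPECTED REGRET

Fix the losses and the adversary, and hence the functions $h_t$. Define $a_1=1$ and
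$$a_t=(1-\alpha_t)\chi_t+\alpha_te^{-\eta B}\chi_{t-1},\qquad 2\le t\le T. \tag{6}$$
Since no two perturbations are consecutive, $0<a_t\le1$.

**Lemma 1:** Let $m_1=\pi$ and $m_{t+1}=a_th_tm_t$. Then $q_t\ge\chi_tm_t$ for $1\le t\le T+1$.

*Proof:* The claim holds at $t=1$. Suppose it holds up to time $t\le T$. By (1), every $h_s$ is at most $e^{\eta B}$. For $t\ge2$ this gives $m_{t-1}\ge e^{-\eta B}m_t$, so by (5),
$$p_t\ge(1-\alpha_t)\chi_tm_t+\alpha_t\chi_{t-1}m_{t-1}\ge a_tm_t. \tag{7}$$
For $t=1$ we have $p_1=a_1m_1$ directly. Now (4) gives $q_{t+1}\ge\chi_{t+1}h_tp_t\ge\chi_{t+1}m_{t+1}$. ∎

We can now state the main result. Put
$$\delta_t=\min\Bigl\{B\alpha_t,\ \frac1\eta\ln\frac1{1-\alpha_t}\Bigr\}.$$

**Theorem 1:** Let $\eta>0$ and $\alpha_2,\dots,\alpha_T\in(0,1)$. For all losses satisfying (1), every adversary of Section III-A, and every $P\in\mathcal P(r)$, the RWA Algorithm satisfies
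$$R_T(P)\le\frac r\eta+\frac{\eta TB^2}8+\sum_{t=2}^Tc_t, \tag{8}$$
where
$$c_t=\begin{cases}B+\eta^{-1}\ln(1/\alpha_t),&t\in S,\\ \eta^{-1}\ln\bigl(1/(1-\alpha_t)\bigr),&t-1\in S,\\ \delta_t,&\text{otherwise.}\end{cases}$$
Consequently,
$$R^*_{T,k}\le\frac r\eta+\frac{\eta TB^2}8+k\Gamma+\Delta, \tag{9}$$
where
$$\Gamma=B+\frac1\eta\ln\frac1{(\min_t\alpha_t)(1-\max_t\alpha_t)},\qquad \Delta=\sum_{t=2}^T\delta_t.$$

*Remark 1:* The first two terms of (9) are the usual bound for the WA Algorithm. For $k\ge1$ the rest is at most $k(\Gamma+\Delta)$. This is the form described in [1, Remark 3]: the unperturbed bound plus $k$ times a cost per perturbation.

For a finer comparison, the proof in [1] keeps one component of (5) on each round. It keeps the newer one when $t\notin S$ (its Cases 1 and 2), at cost $\eta^{-1}\ln(1/(1-\alpha_t))$. It keeps the older one when $t\in S$ (its Case 3), at cost $\eta^{-1}\ln(1/\alpha_t)$. For each perturbation it also pays a Lipschitz term [1, (33)–(34)] and a further averaging term [1, (35)–(37)]. Our bound (8) implies
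$$R_T(P)\le\frac r\eta+\frac{\eta TB^2}8+\frac1\eta\sum_{t\notin S}\ln\frac1{1-\alpha_t}+\frac1\eta\sum_{t\in S}\ln\frac1{\alpha_t}+kB,$$
with sums over $2\le t\le T$. These are the same costs with the further averaging term removed. Any estimate of the two sums for a particular schedule therefore applies here too.

*Proof of Theorem 1:* By Lemma 1, $m_{T+1}\le q_{T+1}$, so $m_{T+1}$ has mass at most one. Applying (3) and then (2), we obtain
$$\begin{aligned}
0\ge\ln\pi\Bigl(\prod_{t=1}^Ta_th_t\Bigr)
&\ge\sum_{t=1}^T\bigl[\ln a_t-\eta P(\ell_t)-\ln Z_t\bigr]-r\\
&\ge\sum_{t=2}^T\ln a_t+\eta R_T(P)-\frac{\eta^2TB^2}8-r.
\end{aligned}$$
This proves (8) once we read off $a_t\ge e^{-\eta c_t}$ from (6). If $t\in S$, then $a_t=\alpha_te^{-\eta B}$. If $t\notin S$, then $a_t\ge1-\alpha_t$. If in addition $t-1\notin S$, convexity gives $a_t=1-\alpha_t+\alpha_te^{-\eta B}\ge e^{-\eta B\alpha_t}$.

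Finally, a perturbed round and its successor together contribute at most $\Gamma$ to (8). All other rounds contribute at most $\Delta$ in total, which gives (9). ∎

### A. Asymptotic Behavior

A summable schedule keeps $\Delta$ bounded, and the learning rate can then be tuned in the usual way.

**Corollary 1:** Suppose that the player knows $T$ and the budget $k$. Let $\alpha_t=t^{-2}$, $K=r+k\ln(4T^2/3)$, and $\eta=B^{-1}\sqrt{8K/T}$. Then
$$R^*_{T,k}\le B\sqrt{TK/2}+(k+1)B.$$
In particular, for fixed $r$ and $B$, we have $R^*_{T,k}=o(T)$ whenever $k=o(T/\ln T)$.

*Proof:* Here $\Delta\le B\sum_{t\ge2}t^{-2}<B$ and $\Gamma=B+\eta^{-1}\ln(4T^2/3)$. Thus the right side of (9) is at most $K/\eta+\eta TB^2/8+(k+1)B$. Substituting $\eta$ gives the claim. ∎

### B. The Case of No Perturbations

When $S$ is empty, the proof of Theorem 1 also allows all $\alpha_t$ to be zero. It then gives the bound $r/\eta+\eta TB^2/8$ for the WA Algorithm. Positive weights delay the player's response to the losses, and this has a cost even without an adversary. That cost can be absorbed into the constant.

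**Proposition 1:** Let $A=\sum_{t=2}^T\alpha_t$. For every $\eta>0$,
$$R^*_{T,0}\le\frac r\eta+\Bigl(\frac18+2A\Bigr)\eta TB^2. \tag{10}$$
On the other hand, for every $\alpha_2\in(0,1)$ there is an instance with $T=2$, and there are $\eta,r>0$, for which $R^*_{T,0}>r/\eta+\eta TB^2/8$.

*Proof:* See the Appendix.

## V. CONCLUSION

Under nonconsecutive perturbations, each unperturbed state of the RWA Algorithm dominates an explicit multiple of the ordinary exponential weights. The regret bound follows because the final state has mass one. The argument uses one induction and the inequalities of Jensen and Hoeffding, and it applies to all averaging weights in $(0,1)$.

## APPENDIX
## PROOF OF PROPOSITION 1

If $\eta BT\ge1/2$, then $\Delta\le BA\le2A\eta TB^2$, and (10) follows from (9).

Suppose that $\eta BT<1/2$. By (7), $\nu_t=p_t-a_tm_t$ is a nonnegative measure. Let $\varepsilon_t$ be its mass, so that $\varepsilon_1=0$. Since $m_t$ is a multiple of $w_t$, we have $p_t=(1-\varepsilon_t)w_t+\nu_t$. By (1),
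$$p_t(\ell_t)-w_t(\ell_t)\le B\varepsilon_t.$$
The measure $m_{t+1}=q_{t+1}-h_t\nu_t$ has mass at least $1-e^{\eta B}\varepsilon_t$. Hence, for $t<T$,
$$\varepsilon_{t+1}\le1-a_{t+1}+e^{\eta B}\varepsilon_t\le\eta B\alpha_{t+1}+e^{\eta B}\varepsilon_t.$$
It follows that $\varepsilon_t\le e^{\eta BT}\eta BA\le2\eta BA$. The expected loss of RWA thus exceeds that of WA by at most $2A\eta TB^2$. Adding the WA bound proves (10).

For the second claim, let $\mathcal X=\{0,1\}$, let $\pi$ be uniform, and let $\ell_1(x)=\ell_2(x)=x$, with $B=1$. For $0<\eta<1$, let $P$ give mass $(1-\eta)/2$ to the point $1$, and set $r=D(P\|\pi)$. As $\eta\to0$,
$$r=\frac{\eta^2}2+O(\eta^4),\qquad q_2(\{1\})=\frac1{1+e^\eta}=\frac12-\frac\eta4+O(\eta^3).$$
Therefore,
$$R_2(P)=\frac{(3+\alpha_2)\eta}4+O(\eta^3),\qquad \frac r\eta+\frac{\eta TB^2}8=\frac{3\eta}4+O(\eta^3).$$
The first quantity exceeds the second for all sufficiently small $\eta$. ∎
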